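# Probing the Conflict: Adaptive Learning at a Linear Rate in All Harmonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic, uncoupled learning rule whose play converges at a linear rate to a single Nash equilibrium in every finite harmonic game. The rule needs no tuning: a player uses only their own index, the round number and their own payoff vectors. Regret is $\mathcal O(1)$ in self-play and $\mathcal O(\sqrt T)$ against arbitrary opponents. Earlier adaptive results gave convergence to the equilibrium set without a last-iterate rate, while earlier linear rates required a tuned step-size and a regularity condition that already fails in $2\times2\times2$ games. Our rule uses small perturbations of play to carry out Kaczmarz projections toward the game's harmonic measures. Variants converge at a nearly linear rate for anonymous players, and at a polynomial rate under bandit feedback.

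## 1 Introduction

**Background.** Harmonic games [5, 1] are the complement of potential games in the decomposition of finite games. They include all two-player zero-sum games with a totally mixed equilibrium, but with more players their equilibrium sets need not be convex.

Building on [15], Legacci, Mertikopoulos and Pradelski [16, Theorems 3 and 4] proved that an adaptive, extrapolated form of Follow-the-Regularized-Leader (FTRL+) approaches the Nash set of every harmonic game. Its regret is $\mathcal O(1)$ in self-play and $\mathcal O(\sqrt T)$ in the worst case. Their convergence theorem provides neither a limit point nor a rate. They ask whether adaptive learning can converge linearly in all harmonic games, and what can be achieved with bandit feedback.

The strongest rate we know of is due to Lazarsfeld et al. [14, Theorem 4.1], who prove linear convergence of optimistic and extra-gradient FTRL to a harmonic center. Their step-size must lie below a threshold that depends on the game. In addition, their Assumption 5 requires every reachable equilibrium to be a nonsingular zero of the reduced payoff field.

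That assumption holds in polymatrix games, but it is restrictive in general. Suppose that the strategy space has odd dimension and that the payoff vectors, modulo constants, span all directions. Then every totally mixed profile is reachable, and there is a continuum of totally mixed equilibria [16, Theorem 1]. Nonsingular zeros are isolated, so the assumption fails. The first $2\times2\times2$ game in [16, Appendix F] is of this kind.

**Our contributions in the context of related work.** We remove both the tuning and the regularity condition, which answers the first question of [16]. For a new rule, called *probe-and-extrapolate* (PEX), we prove the following.

1. In every harmonic game, the strategies actually played converge linearly to one harmonic center, with an explicit non-asymptotic bound (Theorem 1).
2. Regret against arbitrary play is $\mathcal O(\sqrt T)$. In self-play, even the regret against the best response of each round is bounded (Theorem 2).
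3. Without player indices, the rate is $\exp(-t/\log t)$. With bandit feedback, play converges almost surely at a polynomial rate (Theorem 3).

A change of algorithm is needed, because adaptive FTRL+ can be polynomially slow (Proposition 2). The extra requirement of Theorem 1 is that players count rounds from a common start and know their own indices. They do not need to know how many players there are.

Several ingredients come from earlier work. Playing normalized weights is the idea of regret matching [10], and Farina et al. [8] stabilize it by keeping the weights away from zero. The weighted Minty structure of harmonic games underlies the centralized polynomial-time algorithm of Anagnostides et al. [2] and the parameter-free best-iterate bounds of Zhang et al. [17]. Cai et al. [4] use linearity to recover payoffs at unplayed profiles, and player-specific perturbations are standard in extremum seeking [9]. Our look-ahead step follows Korpelevich [13], and switching to a safe algorithm appears in [7]. Linear convergence of Kaczmarz-type methods [12] under an error bound [11] is classical [3]. The new step is to show that uncoupled players can perform these projections through play, on a family of equations that has an error bound in every harmonic game.

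## 2 Basic definitions

We identify the $N$ players with distinct *labels*, so the player set is $\mathcal N\subseteq\{1,\dots,L\}$. The usual indexing corresponds to $L=N$. Player $i$ has actions $\mathcal A_i=\{0,\dots,K_i-1\}$, mixed strategies $\mathcal X_i=\Delta(\mathcal A_i)$ with vertices $e_{i\beta}$, and a payoff function $u_i$. We write $\mathcal X=\prod_i\mathcal X_i$ and $K=\sum_iK_i$, and let $U\ge1$ bound all payoffs in absolute value. Norms and distances are Euclidean unless indicated.

The payoff vector of player $i$ is $v_i(x)=(u_i(\beta;x_{-i}))_{\beta\in\mathcal A_i}$. The *regret field* $r=(r_i)_{i\in\mathcal N}$ is given by
$$r_i(x)=v_i(x)-\langle v_i(x),x_i\rangle\mathbf 1 .$$
It is affine in each $x_j$ and satisfies $\langle r_i(x),x_i\rangle=0$. For a profile $x$ and a sequence of play $X_t$, we set
$$\operatorname{Gap}_i(x)=\max_\beta r_{i\beta}(x)\ge0,\qquad \operatorname{Reg}_i(T)=\max_\beta\sum_{t\le T}r_{i\beta}(X_t).$$
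Unless stated otherwise, player $i$ observes $v_i(X_t)$ after round $t$, as in [16].

Let $m\le N$ be the degree of the polynomial $r$ on $\mathcal X$, with $m=1$ if $r$ is constant. Polymatrix games have $m\le2$.

## 3 Harmonic measures and their equations

We use the following form of the definition [16, Proposition A.1].

**Definition 1.** A game is *harmonic* if it has a *harmonic measure*, that is, a vector $\mu\in(0,\infty)^K$ such that
$$\langle r(x),\mu\rangle=0\qquad\text{for all }x\in\mathcal X. \tag{1}$$

For $w\in(0,\infty)^K$, let $Q(w)=(w_i/\|w_i\|_1)_{i\in\mathcal N}$. If $\mu$ is a harmonic measure, $q=Q(\mu)$ is called a *harmonic center*. It is a totally mixed Nash equilibrium [16, Proposition A.2]. Hence $r(q)=0$, and
$$\operatorname{Gap}_i(x)\le2U\min\{1,\|x-q\|_1\}. \tag{2}$$

The system (1) is linear in $\mu$, which suggests learning weights $w$ and playing $Q(w)$. However, $\langle r(Q(w)),w\rangle=0$ for every $w$, so the equation at the profile being played is always satisfied. We therefore differentiate (1).

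A *probe* $\sigma$ is a finite set of pairs $(j,\beta)$ of positive integers with distinct first entries. Its *order* is $|\sigma|$, and its first entries form its *coalition*. It is *proper* if $j\in\mathcal N$ and $\beta\in\mathcal A_j$ for each of its pairs. In particular, the empty probe is proper.

Let $\partial_{j\beta}$ be the derivative along $e_{j\beta}-e_{j0}$. We set $\partial^\sigma=\prod_{(j,\beta)\in\sigma}\partial_{j\beta}$ if $\sigma$ is proper, and $\partial^\sigma=0$ otherwise. A nonzero $\partial^\sigma r(x)$ is an alternating sum of at most $2^m$ values of $r$, so
$$\|\partial^\sigma r(x)\|\le G:=2^{m+1}U\sqrt K .$$

**Lemma 1 (Locality).** *Let $\sigma$ be a proper probe with coalition $S$, let $w\in(0,\infty)^K$, and put $g=\partial^\sigma r(Q(w))$. Then $\langle g,\mu\rangle=0$ for every harmonic measure $\mu$, and*
$$\langle g,w\rangle=\sum_{j\in S}\langle g_j,w_j\rangle .$$

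*Proof.* The first claim follows by applying $\partial^\sigma$ to (1). For $i\notin S$, applying $\partial^\sigma$ to $\langle r_i(x),x_i\rangle=0$ gives $\langle\partial^\sigma r_i(x),x_i\rangle=0$. At $x=Q(w)$, the vector $w_i$ is a multiple of $x_i$, so $\langle g_i,w_i\rangle=0$. ∎

Thus the violation of a differentiated equation is a sum of terms held by the members of the coalition.

Let $\mathcal W_k=[1,2^k]^K$, and let $\mathcal M_k$ be the set of harmonic measures in $\mathcal W_k$. Hoffman's theorem [11] states that every real matrix $\mathbf A$ has a constant $H$ such that
$$\operatorname{dist}(w,\{z:\mathbf Az\le\mathbf b\})\le H\|(\mathbf Aw-\mathbf b)_+\|_\infty$$
for all $w$ and all $\mathbf b$ for which the polyhedron is nonempty. Fix such an $H\ge1$ for the matrix whose rows are the signed coordinate vectors and the vectors $\pm r(\alpha)$, with $\alpha$ ranging over pure profiles. This constant does not depend on $k$.

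**Proposition 1 (Global error bound).** *Consider a harmonic game, and let $2^k\ge1+2UKH$. Then $\mathcal M_k\ne\varnothing$. Let $w\in\mathcal W_k$, and suppose that every proper probe $\sigma$ of order at most $m$ has a point $x^\sigma\in\mathcal X$ with $|\langle\partial^\sigma r(x^\sigma),w\rangle|\le b$. Then*
$$\operatorname{dist}(w,\mathcal M_k)\le2(2N)^mHb .$$

The proof is in Appendix A. The points $x^\sigma$ are arbitrary, so play may move between probes.

## 4 The probing template

**4.1. The limits of FTRL+.** First-order extrapolation has little effect where the payoff field vanishes to higher order. Appendix B makes this precise.

**Proposition 2.** *There is a harmonic game with six players and two actions each with the following property. Run the adaptive FTRL+ of [16, Theorem 3] with entropic regularization, its default initialization and any common extrapolation coefficient. Then*
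$$\max_i\operatorname{Gap}_i(x_t)\ge\frac{(t+17)^{-3/2}}{600}\qquad\text{for all }t\ge1 .$$

**4.2. The schedule.** Play is divided into *stages*, each of which is one round until Theorem 3(b). Stages are grouped into *blocks* $n=1,2,\dots$. Block $n$ is assigned a probe $\sigma_n$ and lasts $2(|\sigma_n|+1)$ stages.

To obtain $\sigma_n$, read the base-4 digits of $n$ from the least significant one, stopping before the first 0 (leading zeros included). Split this word at every digit 3. Read each piece $d_0d_1\cdots$, whose digits are 1 or 2, as the integer $\sum_ad_a2^a$. If this gives positive integers $j_1,\beta_1,\dots,j_\ell,\beta_\ell$ with distinct $j$'s, put $\sigma_n=\{(j_1,\beta_1),\dots,(j_\ell,\beta_\ell)\}$. Otherwise put $\sigma_n=\varnothing$.

This schedule does not depend on the game. Its relevant properties are proved in Appendix B.

**Lemma 2.** *Every proper probe of order at most $m$ occurs in any $P:=(8LK)^{2m}$ consecutive blocks. Moreover, $16^{|\sigma_n|}\le n$, and the first $n$ blocks contain at most $4n$ stages.*

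*Epoch* $k\ge0$ consists of the blocks $J\le n<2J$, where $J=2^k$ throughout. By Lemma 2, each of its blocks has at most $k+3$ stages, and it ends before stage $8J$. Given a fixed sequence $\Lambda_k\ge1$, we set
$$p_j=\frac1{j(j+1)},\qquad \delta_{j,k}=\Lambda_k^{-p_j}\qquad(j=1,2,\dots).$$
Note that $\sum_{j\ge1}p_j=1$.

**4.3. The learning rule.** Player $i$ keeps weights $w_{i,n}$, starting from $w_{i,1}=\mathbf 1$. Write $x_n=Q(w_n)$ and $\ell=|\sigma_n|$.

A *sweep* with multipliers $s_j\in(0,2]$ consists of stages $h=0,\dots,\ell$. If $(j,\beta)\in\sigma_n$ and $\beta\in\mathcal A_j$, player $j$ plays
$$X_j^h=(1-\delta_{j,k})x_{j,n}+\delta_{j,k}\Big[e_{j0}+\frac{hs_j}{2\ell}(e_{j\beta}-e_{j0})\Big]. \tag{3}$$
Every other player $j$ plays $x_{j,n}$. At each stage, player $i$ receives a payoff signal $\hat v_i^h$ and forms $\hat r_i^h=\hat v_i^h-\langle\hat v_i^h,X_i^h\rangle\mathbf 1$. With exact feedback, $\hat r_i^h=r_i(X^h)$. The player's *output* from the sweep is
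$$\frac{(2\ell)^\ell}{\ell!\prod_{(j,\beta)\in\sigma_n}\delta_{j,k}}\sum_{h=0}^\ell(-1)^{\ell-h}\binom\ell h\hat r_i^h, \tag{4}$$
where the prefactor is 1 if $\ell=0$. All coefficients in (4) are functions of $n$.

In block $n$ of epoch $k$, a player $i$ following (PEX) does the following.

1. **Probe.** Take part in a sweep with $s_i=1$, and call the output $\hat g_{i,n}$.
2. **Extrapolate.** Take part in a second sweep with
$$s_i=\min\{2,\exp(-\langle\hat g_{i,n},w_{i,n}\rangle/J^2)\},$$
and call the output $\hat g_{i,n}^+$.
3. **Update.** With $\Pi$ denoting coordinatewise clipping to $[1,J]$, set
$$w_{i,n+1}=\Pi\big(w_{i,n}+\eta_{i,n}J^2(\hat g^+_{i,n}-\hat g_{i,n})\big),\qquad \eta_{i,n}=\frac{p_i}{1+\max_{J\le n'\le n}\|\hat g_{i,n'}\|^2}.$$
4. **Safeguard.** Let the player's *counter* be the sum of $\max_\beta\hat r_{i\beta}$ over the stages of the epoch so far. If it exceeds $\sqrt J$, freeze $w_i$ and use the fallback strategy until the epoch ends.

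The fallback strategy is $(1-1/J)y_i+\mathbf 1/(K_iJ)$. Here $y_{i\beta}\propto\exp(J^{-1/2}\sum\hat v_{i\beta})$, with the sum taken over the stages since the switch.

For a probe $\{(j,\beta)\}$ and exact feedback, $-\langle\hat g_j,w_j\rangle=\|w_j\|_1(v_{j\beta}-v_{j0})$. Player $j$ therefore lengthens the probe when it is profitable, and all players respond to the resulting change in their signals. This is an extra-gradient correction, and larger coalitions give its higher-order analogues.

*Remark.* With exact feedback, unrestricted rules can encode payoff tables in their strategies [7]. The second sweep also conveys information, but only one aggregate scalar per block. Each player stores $\mathcal O(K_i)$ numbers and the clock, and Theorem 3(b) shows that the mechanism tolerates sampling noise.

## 5 Adaptive learning at a linear rate

All our rates are expressed through
$$\tau=720\,L^2G^6H^2(2N)^{2m}P^2=H^2U^6(2LK)^{\mathcal O(m)}. \tag{5}$$
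The players do not know this quantity.

**Groundwork.** Call a block *clean* if no player uses the fallback strategy in it. Let $\nu_k$ bound $\|\hat r-r(X)\|$ over the stages of the clean blocks of epoch $k$, and put
$$\zeta_k=6J^3\Lambda_k\nu_k,\qquad\kappa=10L^2G^2 .$$
With exact feedback, $\zeta_k=0$.

**Proposition 3 (Template identity).** *Let $n$ be a clean block of epoch $k$, with $J\ge\tau$ and $\zeta_k\le1$. Put $g_n=\partial^{\sigma_n}r(x_n)$. Then*
$$J^2(\hat g_n^+-\hat g_n)=-\lambda_n\langle g_n,w_n\rangle g_n+\varepsilon_n \tag{6}$$
*for some $\lambda_n\in[1/2,3/2]$ and $\|\varepsilon_n\|\le\zeta_k$. Moreover,*
$$1/\kappa\le\eta_{i,n}\le1,\qquad\sum_i\eta_{i,n}\|g_{i,n}\|^2\le10/9. \tag{7}$$

The reason for (6) is that the second sweep multiplies $g_n$ by the product of the coalition's multipliers. By Lemma 1, this product is $\exp(-\langle g_n,w_n\rangle/J^2)$ under exact feedback. The joint update is therefore a relaxed projection toward the hyperplane $g_n^\perp$, which contains every harmonic measure. The proof is in Appendix B.

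**Convergence to equilibrium.** Our main result is the following.

**Theorem 1 (Adaptive linear convergence).** *Suppose that all players of a harmonic game follow (PEX) with exact payoff vectors and $\Lambda_k=\exp(2^k)$. Then there is a harmonic center $q$, hence a Nash equilibrium, such that the sequence of play satisfies*
$$\|X_t-q\|_1\le\exp\Big(-\frac t{32\tau}\Big)\qquad\text{for all }t\ge16\tau^6 .$$

*Sketch of proof.* By Proposition 3, each clean block reduces a weighted squared distance to $\mathcal M_k$ by a multiple of $\langle g_n,w_n\rangle^2$. By Proposition 1 and Lemma 2, these reductions add up to a fixed fraction of that squared distance over $P$ blocks. The resulting contraction keeps all counters below their thresholds in late epochs. The complete proof is in Appendix C. ∎

The bound covers every round, including those used for probing. For fixed $m$, the number of rounds needed to reach accuracy $\epsilon$ is polynomial in $L$, $K$, $U$, $H$ and $\log(1/\epsilon)$.

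**Regret guarantees.** The rule retains both regret orders of [16, Theorem 4].

**Theorem 2 (Individual regret).** *Suppose that player $i$ follows (PEX) as in Theorem 1.*

*(a) In any finite game and against any play of the others, $\operatorname{Reg}_i(T)=\mathcal O((U^2+\log K_i)\sqrt T)$.*

*(b) If all players follow the rule and the game is harmonic, then for every $T$,*
$$\operatorname{Reg}_i(T)\le\sum_{t=1}^\infty\operatorname{Gap}_i(X_t)\le34U\tau^6 .$$

**Learning with less information.** We consider two variants.

In the *anonymous* variant, each player privately draws $\omega_i$ uniformly from $(0,1]$, once. In epoch $k$, the player uses the label $\lceil L_k\omega_i\rceil$, where $L_k=\lceil\log(k+3)\rceil$. Everything else is as in Theorem 1.

In the *bandit* variant, players draw actions $\alpha_{i,t}\sim X_{i,t}$, independently given the past. Player $i$ sees only a payoff $\tilde u_{i,t}\in[-U,U]$ whose conditional mean, given the past and $\alpha_t$, is $u_i(\alpha_t)$. We take $\Lambda_k=\exp(k^{3/2})$, repeat each stage of epoch $k$ for $R_k=\lceil\Lambda_k^3\rceil$ rounds, and use the signal
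$$\hat v_{i\beta}=\frac1{R_k}\sum_{t\text{ in the stage}:\ \alpha_{i,t}=\beta}\frac{\tilde u_{i,t}}{X_{i\beta,t}} .$$

**Theorem 3.** *Suppose that all players of a harmonic game follow the same variant. Almost surely, there is a harmonic center $q$ such that:*

*(a) in the anonymous variant, $\|X_t-q\|_1=\mathcal O(\exp(-t/\log t))$;*

*(b) in the bandit variant, $\|X_t-q\|_1\le t^{-1/(3L(L+1))+o(1)}$.*

*Against arbitrary opponents, the anonymous variant satisfies Theorem 2(a), and the bandit variant satisfies $\limsup_T\operatorname{Reg}_i(T)/T\le0$ almost surely.*

Theorems 2 and 3 are proved in Appendices D and E.

## 6 Concluding remarks

The harmonic measures of a game satisfy a global linear error bound, however degenerate its Nash set is. Uncoupled players can exploit this bound without knowing any parameter of the game, which yields adaptive linear convergence in all harmonic games.

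Three limitations remain. The constants are large, and $\tau$ grows exponentially with $m$. For anonymous players, our rate falls short of linear by a logarithmic factor in the exponent. Under bandit feedback, we prove sublinear regret but not an $\mathcal O(\sqrt T)$ bound, so the second question of [16] is answered only in part.

## A The error bound

*Proof of Proposition 1.* Rescaling a harmonic measure shows that $\mathcal M_{k'}\ne\varnothing$ for large $k'$. Whenever $\mathcal M_{k'}\neq\varnothing$, Hoffman's theorem gives
$$\operatorname{dist}(w,\mathcal M_{k'})\le H\max_{x\in\mathcal X}|\langle r(x),w\rangle|\qquad\text{for }w\in\mathcal W_{k'} . \tag{A.1}$$
Taking $w=\mathbf 1$ yields a harmonic measure $\mu\ge\mathbf 1$ with $\|\mu-\mathbf 1\|\le2UKH$. This measure lies in $\mathcal M_k$.

Now let $f(x)=\langle r(x),w\rangle$. Let $F_\ell$ be the maximum of $|\partial^\sigma f(x)|$ over $x\in\mathcal X$ and probes of order $\ell$, so $F_{m+1}=0$.

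Fix a proper $\sigma$ of order $\ell\le m$. The function $\partial^\sigma f$ does not depend on the strategies of the coalition. If another player $j$ moves from $x_j$ to $x_j'$, it changes by
$$\sum_{\beta\ge1}(x'_{j\beta}-x_{j\beta})\,\partial_{j\beta}\partial^\sigma f(x),$$
which is at most $2F_{\ell+1}$ in absolute value. Moving from $x^\sigma$ to an arbitrary profile, one player at a time, gives $F_\ell\le b+2NF_{\ell+1}$. Hence
$$F_0\le b\sum_{\ell=0}^m(2N)^\ell\le2(2N)^mb,$$
and (A.1) completes the proof. ∎

## B Algorithm analysis

**B.1. Proof of Proposition 2.** Index the players by $(j,a)\in\mathbb Z_3\times\{1,2\}$. Let $z_{ja}$ be the player's probability of action 1 minus $1/3$, and put $z_j=(z_{j1},z_{j2})$, so $\|z_j\|<1$. The functions
$$u_{j1}=-u_{j2}=\tfrac1{100}\,z_{j1}z_{j2}\,\langle z_{j+1},z_{j+2}\rangle$$
are affine in each strategy, so they define a finite game. With $\mu_i=(2/3,1/3)$, we have $\langle r_i(x),\mu_i\rangle=-u_i(x)$. These terms sum to zero, so the game is harmonic.

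By symmetry, the three pairs share the same state $z$ at all integer and half-integer times. A player's payoff vector is then $\phi\cdot(-1/3,2/3)$, where $\phi=\|z\|^2z_2/100$ for $a=1$ and $\phi=-\|z\|^2z_1/100$ for $a=2$.

Let $\varsigma$ be the logistic function and $\lambda\in[0,1]$ the extrapolation coefficient. In terms of a player's score difference $y$, FTRL+ reads
$$\hat\phi_t=\lambda\phi_t+(1-\lambda)\phi_{t-1/2},\qquad y_{t+1/2}=y_t+\hat\phi_t,\qquad y_{t+1}=y_t+\phi_{t+1/2}.$$
Action 1 has probability $\varsigma(\eta_ty_t)$ at time $t$ and $\varsigma(\eta_ty_{t+1/2})$ at time $t+1/2$. Initially $y_1=\phi_{1/2}=0$ and $\eta_1=1$. With the usual dual norm $\|\cdot\|_\infty$, the learning rate satisfies
$$0\le\eta_{t+1}^{-2}-\eta_t^{-2}\le(\phi_{t+1/2}-\hat\phi_t)^2 .$$
For $\eta\le1$, the function $\varsigma(\eta y)$ is $\frac14$-Lipschitz in $y$ and $1$-Lipschitz in $\log\eta$.

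Write $z(t)$ for the common state and $\rho_t=\|z(t)\|$. We show by induction that $\|z(t-1/2)\|\le2\rho_t$, with the convention $z(1/2)=0$.

Under this hypothesis, $|\hat\phi_t|\le0.08\rho_t^3$, so $\|z(t+1/2)-z(t)\|\le\rho_t/4$. It follows that $|\phi_{t+1/2}|\le0.08\rho_t^3$ and $\log(\eta_t/\eta_{t+1})\le\frac12(0.16\rho_t^3)^2\le0.02\rho_t^3$. Therefore
$$\|z(t+1)-z(t)\|\le\sqrt2\,(0.02+0.02)\rho_t^3\le\rho_t^3/4 .$$
In particular, $\|z(t+1/2)\|\le\frac54\rho_t\le2\rho_{t+1}$, which closes the induction.

Since $(1-s/4)^{-2}\le1+s$ on $[0,1]$, we get $\rho_{t+1}^{-2}\le\rho_t^{-2}+1$. As $\rho_1^2=1/18$, this gives $\rho_t^2\ge1/(t+17)$.

Finally, each player can secure a payoff of at least $|\phi|/3$ by deviating, and the current payoffs of a pair sum to zero. The two gaps of a pair therefore sum to at least $\|z\|^3/300$, which proves the claim. ∎

**B.2. Proof of Lemma 2.** Every positive integer $a$ has a unique numeral with digits 1 and 2, of length $\lfloor\log_2(a+1)\rfloor$. A proper probe of order $\ell\in[1,m]$ therefore has a code of at most $\ell(\log_2(L+1)+\log_2K+2)$ digits, including the separators and the terminal 0. It occurs throughout a residue class whose modulus is at most $(4(L+1)K)^{2\ell}\le P$. The empty probe occurs at every multiple of 4.

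If $|\sigma_n|\ge\ell\ge1$, the lowest $4\ell-1$ digits of $n$ are nonzero. Hence $n\ge4^{4\ell-2}\ge16^\ell$.

For the same reason, at most $3^{4\ell-2}\lfloor n/4^{4\ell-2}\rfloor$ indices $n'\le n$ have $|\sigma_{n'}|\ge\ell$. Thus
$$\sum_{n'\le n}|\sigma_{n'}|\le n\sum_{\ell\ge1}(3/4)^{4\ell-2}<n,$$
which gives the bound on the number of stages. ∎

**B.3. Proof of Proposition 3.** Write $g=g_n$ and $w=w_n$, and let $S$ and $\ell$ be the coalition and order of $\sigma_n$.

*Step 1: The output of a sweep.* The map $h\mapsto r(X^h)$ is a polynomial whose degree is at most the number of players using (3). If $\sigma_n$ is not proper, this degree is below $\ell$, so the $\ell$-th difference vanishes. If $\sigma_n$ is proper, the coefficient of $h^\ell$ is
$$g\prod_{j\in S}\frac{\delta_{j,k}s_j}{2\ell},$$
because $\partial^{\sigma_n}r$ does not depend on the strategies of $S$. With exact signals, the joint output (4) is therefore $0=g$ in the first case and $g\prod_{j\in S}s_j$ in the second.

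By Lemma 2, the absolute values of the coefficients in (4) sum to at most
$$\frac{(4\ell)^\ell}{\ell!}\Lambda_k\le16^\ell\Lambda_k\le2J\Lambda_k .$$
Each joint output thus has error at most $\xi:=2J\Lambda_k\nu_k=\zeta_k/(3J^2)\le1/3$.

*Step 2: The identity.* If $\sigma_n$ is not proper, (6) holds with $\lambda_n=1$ and $\|\varepsilon_n\|\le2J^2\xi$. Suppose that it is proper, and put
$$\theta=\langle g,w\rangle,\qquad\hat\theta=\sum_{j\in S}\langle\hat g_{j,n},w_j\rangle .$$
Since $\|w\|\le\sqrt KJ$, Lemma 1 gives $|\hat\theta-\theta|\le\sqrt KJ\xi$.

Since $J\ge\tau\ge4G\sqrt K$, both $|\theta|$ and $\sum_j|\langle\hat g_{j,n},w_j\rangle|$ are at most $(G+1)\sqrt KJ\le J^2/2$. No multiplier is capped, so $\prod_{j\in S}s_j=e^{-\hat\theta/J^2}$. The exponential is $2$-Lipschitz on $[-1/2,1/2]$, and consequently
$$\big\|J^2(\hat g_n^+-\hat g_n)-J^2(e^{-\theta/J^2}-1)g\big\|\le2J^2\xi+2G\sqrt KJ\xi\le3J^2\xi=\zeta_k .$$
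This is (6) with $\lambda_n=(1-e^{-y})/y$, where $y=\theta/J^2$ and $\lambda_n=1$ if $y=0$. As $|y|\le1/2$, we have $\lambda_n\in[1/2,3/2]$.

*Step 3: The learning rates.* All earlier blocks of the epoch are also clean, so their first outputs have norm at most $G+1$. This gives $1/\kappa\le\eta_{i,n}\le1$. By Cauchy–Schwarz,
$$\|g_i\|^2\le(\|\hat g_{i,n}\|+\xi)^2\le(1+\xi^2)(1+\|\hat g_{i,n}\|^2).$$
Hence $\eta_{i,n}\|g_i\|^2\le\frac{10}9p_i$. Summing over the distinct labels proves (7). ∎

## C Convergence analysis

Put $A=3H(2N)^mG^2\sqrt P$ and $B=\kappa^N$. From (5), we have $\tau=8\kappa A^2P$ and
$$\tau\ge\max\{2^{20},\ 1+2UKH,\ 10K,\ L(L+1),\ 50U\log B\}. \tag{C.1}$$

**C.1. A bound over epochs.** The next statement is deterministic and covers all three versions of the rule. It allows labels to change between epochs. We write $\tau_k$ and $B_k$ for the constants associated with a label bound $L_k$, and set $\bar\delta_k=\Lambda_k^{-1/(L_k(L_k+1))}$.

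**Proposition C.1.** *Let all players of a harmonic game follow (PEX), and let $L_k$ be nondecreasing. Suppose that in every epoch $k\ge k_0$ the labels are distinct and at most $L_k$, and that*
$$J\ge\tau_k^6,\qquad\bar\delta_k\le1/J,\qquad\zeta_k\le1/(B_kJ^2). \tag{C.2}$$
*Suppose also that the sequence*
$$b_k=\sqrt K\,2^kB_k^2\big(e^{-2^{k-1}/\tau_k}+\zeta_{k-1}+\zeta_k\big),\qquad k>k_0,$$
*is summable. Then there is a harmonic center $q$ such that every profile $X$ played in an epoch $k>k_0$ satisfies*
$$\|X-q\|_1\le2N\bar\delta_k+4\sqrt K\sum_{s\ge k}b_s . \tag{C.3}$$

*Proof.* In Steps 1–4 we fix $k\ge k_0$ and drop the subscripts of $\tau_k$ and $B_k$. By Proposition 1, $\mathcal M_k\neq\varnothing$. Whatever happened in earlier epochs, $w_J\in\mathcal W_k$, so
$$D_k:=\operatorname{dist}(w_J,\mathcal M_k)\le\sqrt KJ .$$
The clean blocks of the epoch form an initial interval $J\le n<n^*$, with $n^*\le2J$.

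*Step 1: Nonexpansive maps.* For these blocks, take $g_n$, $\lambda_n$ and $\eta_{i,n}$ from the actual run, and define
$$T_n(z)=\Pi\big(z-\lambda_n\langle g_n,z\rangle(\eta_{i,n}g_{i,n})_{i\in\mathcal N}\big).$$
By Lemma 1, $T_n$ fixes every point of $\mathcal M_k$. By Proposition 3,
$$\|w_{n+1}-T_n(w_n)\|\le\zeta_k. \tag{C.4}$$

Define
$$\chi_n=\prod_i\eta_{i,n},\qquad|y|_n^2=\chi_n\sum_i\frac{\|y_i\|^2}{\eta_{i,n}},$$
and at $n=n^*$ reuse the values from $n^*-1$. Each $\eta_{i,n}$ is nonincreasing within the epoch. Hence $\chi_n\in[1/B,1]$ is nonincreasing, and so is each weight $\chi_n/\eta_{i,n}=\prod_{j\ne i}\eta_{j,n}$. Together with (7), this gives
$$|y|_{n+1}\le|y|_n,\qquad\|y\|^2/B\le|y|_n^2\le\min\{1,\kappa\chi_n\}\|y\|^2. \tag{C.5}$$

Coordinatewise clipping is nonexpansive in these norms. Expanding the square, we obtain
$$\begin{aligned}|T_nz-T_nz'|_n^2&\le|z-z'|_n^2-\chi_n\Big(2\lambda_n-\lambda_n^2\sum_i\eta_{i,n}\|g_{i,n}\|^2\Big)\langle g_n,z-z'\rangle^2\\&\le|z-z'|_n^2-\tfrac12\chi_n\langle g_n,z-z'\rangle^2,\end{aligned} \tag{C.6}$$
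since $2\lambda-\frac{10}9\lambda^2\ge\frac12$ on $[1/2,3/2]$. By (C.5) and (C.6), every composition of consecutive maps $T_n$ is $B$-Lipschitz in the Euclidean norm.

*Step 2: Contraction.* Let $z_J=w_J$ and $z_{n+1}=T_n(z_n)$. Put
$$\theta_n=\langle g_n,z_n\rangle,\qquad E_n=\min_{\mu\in\mathcal M_k}|z_n-\mu|_n^2 .$$
By (C.5) and (C.6), $E_{n+1}\le E_n-\frac12\chi_n\theta_n^2$.

Consider a window of clean blocks $n\le s<n+P$, and let $\Theta$ be the sum of $\theta_s^2$ over it. Since $\|z_{s+1}-z_s\|\le\frac32G|\theta_s|$, every $s$ in the window satisfies
$$|\langle g_s,z_n\rangle|\le|\theta_s|+\tfrac32G^2\sum_{n\le s'<s}|\theta_{s'}|\le\tfrac32G^2\sqrt{P\Theta}.$$
By Lemma 2, the window contains every proper probe of order at most $m$. Proposition 1, applied to $z_n$ with the points $x_s$, gives $\operatorname{dist}(z_n,\mathcal M_k)\le A\sqrt\Theta$. Hence $E_n\le\kappa\chi_nA^2\Theta$, and
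$$E_{n+P}\le\Big(1-\frac{\chi_{n+P}}{2\kappa A^2\chi_n}\Big)E_n .$$

Among disjoint windows, at most $\log_2B$ have $\chi_{n+P}<\chi_n/2$. Each of the others multiplies the energy by at most $\exp(-1/(4\kappa A^2))$. Therefore, for $J\le n\le n^*$,
$$E_n\le\exp\Big(-\frac{(n-J)/P-1-\log_2B}{4\kappa A^2}\Big)E_J\le Be^{-2(n-J)/\tau}D_k^2,$$
where we used $B\ge10$ and $4\kappa A^2\ge40$. By (C.5), it follows that $\operatorname{dist}(z_n,\mathcal M_k)\le Be^{-(n-J)/\tau}D_k$.

*Step 3: The actual weights.* Telescoping (C.4) with the Lipschitz bound of Step 1 gives $\|w_n-z_n\|\le BJ\zeta_k$. Thus, for $J\le n\le n^*$,
$$\operatorname{dist}(w_n,\mathcal M_k)\le B\sqrt KJe^{-(n-J)/\tau}+BJ\zeta_k. \tag{C.7}$$
If $\mu\in\mathcal M_k$ is nearest to $w_J$, then $\|z_n-\mu\|\le BD_k$. Hence also
$$\|w_n-w_J\|\le2BD_k+BJ\zeta_k. \tag{C.8}$$

*Step 4: No player switches.* For vectors $w_i,\mu_i\ge\mathbf 1$, the normalized vectors are at $\ell_1$-distance at most $2\|w_i-\mu_i\|_1$. By (3), a profile $X$ played in a clean block $n$ therefore satisfies
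$$\|X-Q(\mu)\|_1\le2N\bar\delta_k+2\sqrt K\|w_n-\mu\|\qquad\text{for all }\mu\ge\mathbf 1. \tag{C.9}$$

Let $n_0=\lceil\tau\log(BJ^2)\rceil$, and note that $\nu_k\le\zeta_k\le1/J$. A stage in one of the first $n_0$ clean blocks adds at most $3U$ to a counter. In any later clean block, (C.2) and (C.7) give $\operatorname{dist}(w_n,\mathcal M_k)\le2\sqrt K/J$. By (2) and (C.9), a stage of such a block adds at most $13UK/J$.

Each counter is thus at most
$$(k+3)(3Un_0+13UK)\le50k^2\tau U\log B\le k^2\tau^2\le k^2J^{1/3}<\sqrt J$$
through the end of block $n^*-1$. Here we used $n_0\le1+\tau(\log B+2k)$, the bounds (C.1), and $k\ge120$, which follows from $J\ge\tau^6$. Hence no player switches, and $n^*=2J$.

*Step 5: Passing between epochs.* Since $\mathcal M_k\subseteq\mathcal M_{k+1}$, evaluating (C.7) at $n=2J$ gives
$$D_{k+1}\le\sqrt K\,2^kB_k\big(e^{-2^k/\tau_k}+\zeta_k\big)\qquad\text{for }k\ge k_0 .$$
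The constants $B_k$ and $\tau_k$ are nondecreasing. Combining this bound with (C.8), we find that for $k>k_0$,
$$D_k\le b_k,\qquad\max_{2^k\le n\le2^{k+1}}\|w_n-w_{2^k}\|\le b_k .$$
Thus $w_n$ converges to some $\mu\ge\mathbf 1$, and $\|w_n-\mu\|\le2\sum_{s\ge k}b_s$ throughout epoch $k$. Since $D_k\to0$, the limit satisfies (1). Applying (C.9) with $q=Q(\mu)$ proves (C.3). ∎

**C.2. Proof of Theorem 1.** Take $L_k=L$ and $\zeta_k=0$, and let $k_0$ be the least integer with $2^{k_0}\ge\tau^6$. For $k\ge k_0$, we have $J/\tau\ge J^{5/6}$, and (C.1) gives $\bar\delta_k\le e^{-J/\tau}\le1/J$. So (C.2) holds.

Furthermore,
$$\log(\sqrt KJB^2)\le3\tau+k\le\frac J{6\tau}.$$
Hence $b_k\le e^{-J/(3\tau)}$ and $\sum_{s\ge k}b_s\le2e^{-J/(3\tau)}$ for $k>k_0$.

A round $t$ of epoch $k>k_0$ has $t\le8J$, so (C.3) yields
$$\|X_t-q\|_1\le10Ke^{-J/(3\tau)}\le e^{-J/(4\tau)}\le e^{-t/(32\tau)} .$$
Epochs $0,\dots,k_0$ contain fewer than $8\cdot2^{k_0}<16\tau^6$ rounds, which completes the proof. ∎

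## D Regret analysis

*Proof of Theorem 2.* We use the standard bound for exponential weights [6, Theorem 2.2]. With learning rate $a$ and $T'$ payoff vectors in $[-V,V]^{K_i}$, the regret is at most $a^{-1}\log K_i+aT'V^2/2$.

Suppose that the signals of player $i$ in epoch $k$ lie in $[-V,V]^{K_i}$, and fix an action $\beta$. The stages before a switch contribute at most $\sqrt J+2V(k+3)$ to $\sum\hat r_{i\beta}$, because the counter is checked after each block. There are at most $8J$ stages after a switch, and mixing with the uniform strategy costs at most $2V/J$ in each. Over any initial segment of the epoch's stages, we therefore have
$$\sum\hat r_{i\beta}\le\sqrt J\,(1+\log K_i+4V^2)+2V(k+11). \tag{D.1}$$
This holds for arbitrary opponents and arbitrary labels.

With exact feedback, take $V=U$. Only epochs with $2^k\le T$ have started by round $T$, and summing (D.1) over them proves (a).

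For (b), Theorem 1 and (2) give
$$\sum_t\operatorname{Gap}_i(X_t)\le2U(16\tau^6+32\tau)\le34U\tau^6 .\qquad∎$$

## E Anonymous players and bandit feedback

**E.1. Proof of Theorem 3 for the anonymous variant.** Almost surely, the numbers $\omega_i$ are distinct. The labels are then distinct as soon as $L_k|\omega_i-\omega_j|\ge1$ for all $i\ne j$.

For a fixed game, $\tau_k$ and $B_k$ are bounded by powers of $L_k=\mathcal O(\log k)$. Also $\zeta_k=0$ and $\bar\delta_k\le e^{-2^k/\tau_k}$. Hence, for all large $k$, condition (C.2) holds and both $b_k$ and $\bar\delta_k$ are at most $\exp(-12\cdot2^k/k)$.

Proposition C.1 now gives $\|X_t-q\|_1=\mathcal O(\exp(-12\cdot2^k/k))$ in epoch $k$. There we have $2^k\le t\le8\cdot2^k$, so $t/\log t\le12\cdot2^k/k$. This proves (a). The regret bound follows from (D.1) as before. ∎

**E.2. Proof of Theorem 3 for the bandit variant.**

*Estimation.* For large $k$, a player following the rule gives each action probability at least $1/(2KJ)$ throughout epoch $k$, including under the fallback strategy.

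Let $\bar v_i$ be the average of $v_i(X_t)$ over a stage. Against any opponents, $\hat v_{i\beta}-\bar v_{i\beta}$ is an average of $R_k$ martingale differences, each bounded by $3UKJ$. The Azuma–Hoeffding inequality gives
$$\mathbb P\big(|\hat v_{i\beta}-\bar v_{i\beta}|>J^2\Lambda_k^{-3/2}\big)\le2\exp\Big(-\frac{J^2}{18U^2K^2}\Big).$$
Epoch $k$ involves at most $8JK$ such estimates. By the Borel–Cantelli lemma, almost surely
$$\|\hat v_i-\bar v_i\|_\infty\le J^2\Lambda_k^{-3/2} \tag{E.1}$$
at every stage of every sufficiently late epoch. We work on this event.

*Convergence.* In self-play, the profile is constant during each stage. We may therefore take $\nu_k=2\sqrt KJ^2\Lambda_k^{-3/2}$ for large $k$.

Since $J=\Lambda_k^{o(1)}$ and $\Lambda_{k-1}=\Lambda_k^{1-o(1)}$, the quantities $\zeta_k$, $b_k$ and $\sum_{s\ge k}b_s$ are all at most $\Lambda_k^{-1/2+o(1)}$. Also $\bar\delta_k=\Lambda_k^{-1/(L(L+1))}$, so (C.2) holds for large $k$. Proposition C.1 gives
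$$\|X_t-q\|_1\le\Lambda_k^{-1/(L(L+1))+o(1)}$$
in epoch $k$. There we have $t\le8JR_k=\Lambda_k^{3+o(1)}$, which proves (b).

*Regret.* For large $k$, the error in (E.1) is at most $1/J$. Apply (D.1) with $V=U+1$. Replacing the signals by the vectors $\bar v_i$ changes its left-hand side by at most $16$.

The completed stages of epoch $k$ thus contribute at most $\mathcal O(R_k\sqrt J)$ to the regret, and an unfinished stage contributes at most $2UR_k$. Summing over epochs gives $\operatorname{Reg}_i(T)\le\mathcal O(R_k\sqrt J)$ for $T$ in epoch $k$.

Epoch $k-1$ has at least $J$ stages, so $T\ge JR_{k-1}$. Since $R_k/R_{k-1}=e^{\mathcal O(\sqrt k)}$, we conclude that
$$\operatorname{Reg}_i(T)/T\le2^{-k/2}e^{\mathcal O(\sqrt k)}\longrightarrow0 .\qquad∎$$
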